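# An Explore-then-Commit Algorithm with the Optimal Approximation Ratio for Submodular Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic combinatorial bandits with a monotone submodular mean reward and full-bandit feedback, with \(n\) base arms, cardinality constraint \(k\), and horizon \(T\). Nie et al. [2022] proved a \((1-1/e)\)-regret bound of \(O(n^{1/3}k^{4/3}T^{2/3}\log(T)^{1/2})\). We improve both the ratio and the rate. For \(2\le k\le 2n/3\), our algorithm has regret \(O(\min\{(nk)^{1/3}T^{2/3},\,n\sqrt T\})\) at a ratio larger than \(1-(1-k/n)^{n/k}\). For every \(k\le n/2\), raising this ratio by a constant takes a horizon exponential in \(k\). With rewards in \([0,1]\), the \((1-1/e)\)-regret is \(O(nk\min\{k,n/k\}^2)\) for all \(T\). When \(k\le n/2\) is a constant fraction of \(n\), this lowers the best known horizon-independent bound from \(O(n^4)\) to \(O(n^2)\), which we show is optimal.

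## 1 INTRODUCTION

In a multi-armed bandit problem, a learner repeatedly chooses an action and receives a random reward from an unknown distribution. In the combinatorial version, an action is a set of base arms. The feedback is *full-bandit* if the learner sees only the reward of the whole set.

Many set rewards have diminishing returns. A function \(f:2^\Omega\to\mathbb R_{\ge0}\) is *submodular* if, for each arm \(a\), the gain \(f(A\cup\{a\})-f(A)\) does not increase as \(A\subseteq\Omega\setminus\{a\}\) grows. It is *monotone* if all these gains are nonnegative. Exact maximization over sets of size \(k\) is intractable, so learners are compared with a fraction of the optimum. The customary fraction is \(1-1/e\).

Nie et al. [2022] analyzed Explore-Then-Commit Greedy (ETCG) for this problem and asked whether \(\sqrt T\) regret is possible. Recent algorithms achieve this by using the gap, of order \(1/k\), between \(1-1/e\) and the greedy ratio \(1-(1-1/k)^k\) [Nikolaou and Terzi, 2026; Quinn and Aggarwal, 2026]. Their bounds deteriorate quickly as \(k\) grows. We show that a learner can also use a second gap, of order \(k/n\), and can reach the resulting ratio exactly with \(\sqrt T\) regret.

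### 1.1 MOTIVATING EXAMPLES

Our results matter most when the selected set is a sizable part of the ground set.

**Sensor Scheduling** To save energy, a network may keep a third of its sensors awake in each period. Their ranges overlap, and the operator may observe only an overall detection score.

**Assortment Selection** A store may have room for half of its catalog. Similar products substitute for one another, and the outcome of an assortment is one noisy profit figure.

### 1.2 OUR CONTRIBUTION

Define

\[
\alpha_{n,k}:=1-\prod_{i=0}^{k-1}\Big(1-\frac{n}{k(n-i)}\Big). \tag{1}
\]

This ratio is at least \(1-(1-1/k)^k\) and at least \(1-(1-k/n)^{n/k}\). For example, it exceeds \(3/4\) when \(k=n/2\).

- We give an efficient algorithm, Explore-Then-Commit with Successive sampling (ETCS), with \(\alpha_{n,k}\)-regret \(O(\min\{(nk)^{1/3}T^{2/3},n\sqrt T\})\) for \(2\le k\le 2n/3\). Rewards may lie in \([-1,1]\).
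- For rewards in \([0,1]\), we obtain \((1-1/e)\)-regret \(O(nk\min\{k,n/k\}^2)\), which is always \(O(n^{5/2})\). This matches the horizon-independent bound of Quinn and Aggarwal [2026] for \(k\le\sqrt n\). It is smaller by a factor of order \((k^2/n)^2\) for larger \(k\).
- We prove that the ratio is asymptotically optimal for every \(k\le n/2\). If also \(k=\Theta(n)\), each of the two regret bounds is optimal up to constants in its reward model.

### 1.3 RELATED WORK

Table 1 compares the closest results.

| Work | Rewards | Ratio | Regret |
|---|---|---|---|
| Nie et al. [2022] | stochastic | \(1-1/e\) | \(\tilde O(n^{1/3}k^{4/3}T^{2/3})\) |
| Fourati et al. [2024] | stochastic | \(1-1/e\) | \(\tilde O(n^{1/3}k^{2/3}T^{2/3})\) |
| Nikolaou and Terzi [2026] | adversarial, exact | \(1-1/e\) | \(\tilde O(k\sqrt{nT})\) |
| Quinn and Aggarwal [2026] | adversarial, noisy | \(1-1/e\) | \(O(\min\{(nk)^{1/3}T^{2/3},nk^3\})\) |
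| ETCS | stochastic | \(1-1/e\) | \(O(\min\{(nk)^{1/3}T^{2/3},nk^3,n^3/k\})\) |
| ETCS | stochastic, in \([-1,1]\) | \(\alpha_{n,k}\) | \(O(\min\{(nk)^{1/3}T^{2/3},n\sqrt T\})\) |

Table 1: Full-bandit guarantees for \(2\le k\le 2n/3\). Rewards lie in \([0,1]\) except in the last row. \(\tilde O\) hides logarithmic factors.

**Adversarial** Streeter and Golovin [2008] obtained \(T^{2/3}\) regret with an online greedy method. Nikolaou and Terzi [2026] draw \(k\) arms with replacement and reduce the problem to online linear optimization, following the non-oblivious approach of Filmus and Ward [2014]. Our Lemma 4.3 extends their telescoping inequality to random weights and sampling without replacement. We also borrow their \(j^{-1/2}\) distribution of exploration sizes.

Quinn and Aggarwal [2026] allow noisy observations, so their bound covers the model of Nie et al. [2022]. They observe that spare approximation ratio, together with \(Y^2\le Y\) for rewards in \([0,1]\), gives regret independent of \(T\). We use the same observation.

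**Stochastic** Fourati et al. [2024] improved the dependence of ETCG on \(k\) by subsampling arms. Tajdini et al. [2024] proved \(T^{2/3}\) lower bounds against a robust greedy benchmark. That benchmark is not a fixed fraction of the optimum, so those bounds do not apply here.

**Offline** With a value oracle, Filmus et al. [2024] obtained the ratio \(1-(1-k/n)^{n/k}\) for constant \(k/n\), and matching hardness when \(n/k\) is an integer. The underlying idea is that selecting an element again uses no budget. It goes back to measured continuous greedy [Feldman et al., 2011]. Our hardness proof follows the hidden-set method of Nemhauser and Wolsey [1978] and Vondrák [2013], and needs no integrality assumption.

**Online Learning** We use the square-root regularizer [Audibert and Bubeck, 2009; Zimmert and Seldin, 2021], as do Quinn and Aggarwal [2026]. Increasing learning rates appear, for a different purpose, in Agarwal et al. [2017]. In our analysis, weakening the regularizer is paid for by a gain in the approximation ratio.

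## 2 PROBLEM STATEMENT

Let \(\Omega\) be a set of \(n\) base arms, and let \(f:2^\Omega\to\mathbb R_{\ge0}\) be unknown, monotone and submodular. At time \(t\), the learner plays a set \(S_t\) with \(|S_t|\le k\) and observes a reward \(Y_t\in[-1,1]\). Given \(S_t\), the reward is drawn independently from a fixed distribution with mean \(f(S_t)\). Nie et al. [2022] treat the special case \(Y_t\in[0,1]\).

Let \(S^*\) be an optimal set, which we may take to have size \(k\). The \(\alpha\)-regret is

\[
\mathcal R_{\alpha,T}:=\alpha Tf(S^*)-\sum_{t=1}^TY_t .
\]

We write

\[
d:=k/n,\qquad v:=f(S^*),\qquad s:=\max\Big\{v,\ \max_{|S|\le k}\mathbb E[Y_t^2\mid S_t=S]\Big\}.
\]

Thus \(v\le s\le1\), and \(s=v\) when rewards lie in \([0,1]\). We abbreviate \(A\cup\{a\}\) as \(A+a\). The uniform distributions on \(\Omega\) and on a set \(O\) are \(u\) and \(u_O\).

**Remark 2.1.** The upper bounds assume \(2\le k\le2n/3\). The case \(k=1\) is the classical bandit problem. For \(k>2n/3\), playing uniformly random \(k\)-sets already has nonpositive expected \((1-1/e)\)-regret (Appendix B.2).

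## 3 ETCS ALGORITHM

ETCS has an accuracy parameter \(\varepsilon\in(0,1/2]\). While exploring, it maintains a distribution \(p\) in

\[
\mathcal K:=\Big\{p\in\mathbb R^\Omega:\ \sum_ap_a=1,\ \ \varepsilon/n\le p_a\le1/k\Big\}.
\]

Its regularizer is the squared Hellinger distance from \(u\),

\[
H(p):=1-\sum_a\sqrt{p_a/n}=\frac12\sum_a\big(\sqrt{p_a}-\sqrt{1/n}\big)^2\in[0,1].
\]

**Sampling** *Successive sampling* draws distinct arms \(\sigma_1,\dots,\sigma_k\), each with probability proportional to \(p\) among the arms not yet drawn. Let \(A_i=\{\sigma_1,\dots,\sigma_i\}\) and \(P_i=\sum_{a\in A_i}p_a\). Expectation under this law is written \(\mathbb E_p\), and \(Q(\tau)\) is the probability that the sequence begins with \(\tau\).

A draw with replacement would repeat an arm of \(A_i\) with probability \(P_i\). We favor sequences for which such repetitions are likely. For \(0\le i<k\), set \(g_i=k(1-i/n)-1\) and

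\[
\ell_i=\max\Big\{0,\ \log\Big(1+\frac1{g_i}\Big)+\frac{nP_i-i}{(n-i)g_i}\Big\},\qquad W_0=1,\qquad W_{i+1}=e^{\ell_i}W_i. \tag{2}
\]

Let \(Z(p)=\mathbb E_p[W_k]\), and let \(\nu_p\) give the sequence \(\sigma\) probability \(Q(\sigma)W_k(\sigma)/Z(p)\). Lemma A.1 shows that \(1\le W_k\le e^{12}\), so rejection sampling draws from \(\nu_p\) in \(O(1)\) expected trials. Playing a draw from \(\nu_p\) means playing \(A_k\). Its expected reward is

\[
V(p):=\mathbb E_p[W_kf(A_k)]/Z(p).
\]

**Estimation** For \(i<k\), the quantity \(c_i:=k(W_{i+1}-W_i)\) is a function of \((\sigma_1,\dots,\sigma_i)\). Set \(c_k=0\). The algorithm estimates the vector

\[
G_a(p):=\frac1{Z(p)}\sum_{i=0}^{k-1}\mathbb E_p\big[c_i\,f(A_i+a)\big]. \tag{3}
\]

It draws \(\sigma\sim\nu_p\) and an independent size \(J\in\{1,\dots,k\}\) with probabilities \(\pi_j\propto j^{-1/2}\). It then plays \(A_J\) and observes \(Y\). Let \(\tau=(\sigma_1,\dots,\sigma_J)\), and let \(\tau^{-a}\) be \(\tau\) with \(a\) deleted. The estimate is \(\hat G_a=0\) for \(a\notin A_J\), and

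\[
\hat G_a=\frac{Y}{\pi_JW_k(\sigma)}\Big(c_J(\tau)+\frac{c_{J-1}(\tau^{-a})\,Q(\tau^{-a})}{J\,Q(\tau)}\Big)\qquad\text{for }a\in A_J. \tag{4}
\]

The pseudocode uses the absolute constants \(\bar c=12e^{12}\), \(\Gamma=32\bar c^{\,2}\) and \(\kappa=e^{-12}/72\). Its first loop finds an exploration length suited to the unknown value \(v\). Execution stops at time \(T\).

**Algorithm 1** Explore-Then-Commit with Successive sampling (ETCS)

> **Input:** \(\Omega\), \(k\), \(T\), \(\varepsilon\)
>
> **Initialize** \(M\leftarrow 16\Gamma nk/(\varepsilon(\varepsilon+d))\) and \(B\leftarrow8M/\kappa\)
>
> **for** phase \(i=0,1,2,\dots\) **do**
> - \(N\leftarrow\lceil(5/4)^i\rceil\) and \(\nu\leftarrow\mathrm{Learn}(N)\)
> - Play \(N\) independent draws from \(\nu\)
> - If these \(N\) rewards sum to at least \(B\), leave the loop
>
> \(\nu\leftarrow\mathrm{Learn}(N)\), run afresh
>
> **for** each remaining round, play an independent draw from \(\nu\)

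**Procedure** \(\mathrm{Learn}(N)\)

> **Initialize** \(L_0\leftarrow0\) and \(\theta\leftarrow M/N\)
>
> **for** \(t=1,\dots,N\) **do**
> - \(\omega_t\leftarrow N+1-t\) and \(R_t\leftarrow\theta\big(\varepsilon N^2+d\,\omega_t(\omega_t-1)\big)\)
> - \(p_t\leftarrow\arg\max_{p\in\mathcal K}\ \langle L_{t-1},p\rangle-R_tH(p)\)
> - Play one round and form \(\hat G_t\) by (4) with \(p=p_t\)
> - \(L_t\leftarrow L_{t-1}+\omega_t\hat G_t\)
>
> **return** the mixture of \(\nu_{p_1},\dots,\nu_{p_N}\) with weights proportional to \(\omega_t\)

Every played set is feasible. Computing \(p_t\) is a separable concave maximization with one linear equality, so it reduces to a one-dimensional search, whose solution we treat as exact. Sampling and evaluating (4) take polynomially many operations in expectation.

## 4 REGRET ANALYSIS

**Theorem 4.1.** *There is an absolute constant \(C\ge2\) such that, for \(2\le k\le2n/3\), \(\varepsilon\in(0,1/2]\) and every \(T\), ETCS satisfies*

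\[
\mathbb E[\mathcal R_{\alpha_{n,k},T}]\le C\Big(\frac{nk}{\varepsilon(\varepsilon+k/n)}+\varepsilon sT\Big).
\]

**Corollary 4.2.** *Let \(\varepsilon_T=\min\{1/2,\ (nk/T)^{1/3},\ n/\sqrt T\}\).*

*(a) With \(\varepsilon=\varepsilon_T\),*

\[
\mathbb E[\mathcal R_{\alpha_{n,k},T}]=O\big(\min\{T,\ (nk)^{1/3}T^{2/3},\ n\sqrt T\}\big).
\]

*(b) Suppose rewards lie in \([0,1]\), and let \(\alpha=\alpha_{n,k}-\delta\) with \(0<\delta\le\alpha_{n,k}\). With \(\varepsilon=\max\{\varepsilon_T,\delta/C\}\), the expected \(\alpha\)-regret satisfies the bound in (a) and is also \(O\big(nk/(\delta(\delta+k/n))\big)\). In particular,*

\[
\mathbb E[\mathcal R_{1-1/e,T}]=O\big(nk\min\{k,n/k\}^2\big).
\]

Appendix A contains the full proofs. We outline the two main steps here. The first bounds the shortfall of \(\nu_p\) by a linear expression.

**Lemma 4.3.** *For every \(p\in\mathcal K\) and every set \(O\) of size \(k\),*

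\[
\big(\alpha_{n,k}+\kappa d\,H(p)\big)f(O)-V(p)\le\langle G(p),u_O-p\rangle .
\]

The ratio on the left improves as \(p\) moves away from uniform, because repetitions become more likely. The improvement is proportional to the regularizer.

The second step uses this improvement. A fixed regularizer must be strong to control the noise and weak to limit the bias, and balancing the two gives accuracy of order \(N^{-1/2}\). Learn instead starts with a strong regularizer and weakens it. Each weakening costs a multiple of \(H(p_t)\), which Lemma 4.3 covers. For \(\varepsilon\le d\), the exploration length is then of order \(n^2/(\varepsilon v)\), and this yields the \(\sqrt T\) rate.

Write \(f(\nu)\) for the mean reward of a draw from \(\nu\).

**Lemma 4.4.** *If \(Nv\ge B/2\), the output \(\nu\) of \(\mathrm{Learn}(N)\) satisfies \(\mathbb E[f(\nu)]\ge\alpha_{n,k}v-4\varepsilon s\).*

To finish, we show that the first loop rarely stops with \(Nv<B/2\), and that it lasts \(O(B/v)\) rounds in expectation.

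**Lower bounds:** The next two theorems are proved in Appendix C. The first concerns the ratio, and the second concerns the rate.

**Theorem 4.5.** *Let \(k\le n/2\), \(\eta\in(0,1]\) and \(T\le\eta e^{\eta^2k/2}\). For every algorithm there is an instance with noiseless rewards in \([0,1]\) and \(v\ge1/3\) on which*

\[
\mathbb E\sum_{t=1}^TY_t\le\big(1-(1-k/n)^{n/k}+3\eta\big)Tv .
\]

*In particular, the expected \((\alpha_{n,k}+4\eta)\)-regret is at least \(\eta T/3\).*

**Theorem 4.6.** *Let \(k\le n/2\). Every algorithm has expected \((1-1/e)\)-regret \(\Omega(\min\{T,\sqrt{nkT}\})\) on some instance with rewards in \(\{-1,1\}\), and \(\Omega(\min\{T,nk\})\) on some instance with rewards in \(\{0,1\}\).*

Fix a density \(d=k/n\in(0,1/2]\) and let \(n\) grow. The results above give the following minimax regrets.

| Rewards | Ratio \(\alpha\) | Minimax \(\alpha\)-regret |
|---|---|---|
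| \([0,1]\) | fixed, in \([1-1/e,\ 1-(1-d)^{1/d})\) | \(\Theta(\min\{T,n^2\})\) |
| \([-1,1]\) | anywhere in \([1-1/e,\ \alpha_{n,k}]\) | \(\Theta(\min\{T,n\sqrt T\})\) |
| either | fixed, in \((1-(1-d)^{1/d},\ 1]\) | \(\Theta(T)\) up to horizons \(e^{\Omega(n)}\) |

## 5 DISCUSSION

The results are theoretical. The constants are large and unoptimized, and we report no experiments. Our upper and lower bounds do not match when \(k=o(n)\), or at the ratio \(\alpha_{n,k}\) itself when rewards are nonnegative. We also do not determine the optimal ratio for \(k>n/2\).

## A PROOFS

We first analyze the sampler, the estimator and the procedure Learn. We then prove Theorem 4.1 in two cases, according to the size of \(v\). Throughout, \(\beta:=1-\alpha_{n,k}=\prod_{i<k}(1+1/g_i)^{-1}\).

### A.1 PRELIMINARY

Since \(p_a\le1/k\) on \(\mathcal K\), we always have \(P_i\le i/k\).

**Lemma A.1.** *For \(0\le i<k\),*

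\[
0\le\ell_i\le\frac{12}k,\qquad 1\le W_{i+1}\le e^{12},\qquad 0\le c_i\le\bar c,\qquad c_i\le\frac{W_{i+1}}{1-P_i}.
\]

*Proof.* From \(i\le k-1\) and \(k/n\le2/3\) we get \(g_i\ge(k-1)/3\ge k/6\). Each of the two summands in (2) is at most \(1/g_i\). This proves the first two claims. The third follows from

\[
c_i=kW_{i+1}(1-e^{-\ell_i})\le kW_{i+1}\ell_i .
\]

The last claim is equivalent to \(1-e^{-\ell_i}\le1/(k(1-P_i))\), which is immediate if \(P_i\ge1-1/k\). On \([0,1-1/k)\), define

\[
\varphi(P)=-\log\Big(1-\frac1{k(1-P)}\Big),\qquad\text{so that}\qquad\varphi'(P)=\frac1{(1-P)(k(1-P)-1)}.
\]

This function is positive and convex. The second argument of the maximum in (2) is its tangent at \(i/n\), evaluated at \(P_i\). Hence \(\ell_i\le\varphi(P_i)\), which is the required inequality. ∎

**Lemma A.2.** *For \(p\in\mathcal K\), we have \(\beta Z(p)\ge1+dH(p)/72\).*

*Proof.* Let \(X_i=\mathbb E_p[P_i]-i/n\). Let \(D_i\) be the sum of \((p_a-p_b)^2\) over unordered pairs of arms outside \(A_i\). Then

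\[
(n-i)\sum_{a\notin A_i}p_a^2=(1-P_i)^2+D_i,
\]

and therefore

\[
\mathbb E_p[P_{i+1}-P_i\mid A_i]=\frac{\sum_{a\notin A_i}p_a^2}{1-P_i}\ge\frac{1-P_i}{n-i}+\frac{D_i}n .
\]

Taking expectations gives \(X_{i+1}\ge\frac{n-i-1}{n-i}X_i+\mathbb E_p[D_i]/n\). The product of any consecutive run of these fractions with indices below \(k\) is at least \((n-k)/n\ge1/3\). Since \(X_0=0\),

\[
X_i\ge\frac1{3n}\sum_{j<i}\mathbb E_p[D_j]\qquad(i\le k). \tag{5}
\]

Suppose \(j\le k/4\). Each of the first \(j\) draws selects a given arm with conditional probability at most \((1/k)/(3/4)\). So the arm belongs to \(A_j\) with probability at most \(1/3\), and a given pair lies outside \(A_j\) with probability at least \(1/3\). Hence

\[
\mathbb E_p[D_j]\ge D_0/3=n\|p-u\|_2^2/3 .
\]

At least \(i/4\) of the indices \(0\le j<i\) satisfy \(j\le k/4\). Thus (5) gives \(X_i\ge i\|p-u\|_2^2/36\).

The coefficient of \(P_i-i/n\) in (2) is \(n/((n-i)g_i)\ge1/k\). By Jensen's inequality,

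\[
\log Z(p)\ge\sum_{i<k}\mathbb E_p[\ell_i]\ge-\log\beta+\frac1k\sum_{i<k}X_i\ge-\log\beta+\frac{k-1}{72}\|p-u\|_2^2 .
\]

Finally, \((\sqrt{p_a}-\sqrt{1/n})^2\le n(p_a-1/n)^2\), so \(\|p-u\|_2^2\ge2H(p)/n\). The claim follows from \(k-1\ge k/2\) and \(e^x\ge1+x\). ∎

**Proof of Lemma 4.3.** Let \(\Delta_i=f(O)-f(A_i)\). Condition on \(\sigma_1,\dots,\sigma_i\), which determine \(W_{i+1}\), and put \(m_a=f(A_i+a)-f(A_i)\). These gains are nonnegative and vanish on \(A_i\). We have

\[
W_{i+1}\Delta_{i+1}-W_i\Delta_i=\frac{c_i}k\,\Delta_i-W_{i+1}m_{\sigma_{i+1}} .
\]

Appendix B.2 gives \(\Delta_i\le k\langle m,u_O\rangle\). The conditional mean of \(W_{i+1}m_{\sigma_{i+1}}\) is \(W_{i+1}\langle m,p\rangle/(1-P_i)\), which is at least \(c_i\langle m,p\rangle\) by Lemma A.1. The conditional mean of the displayed difference is therefore at most \(c_i\langle m,u_O-p\rangle\).

The entries of \(u_O-p\) sum to zero, so we may replace \(m_a\) by \(f(A_i+a)\) in this inner product. Summing over \(i\) and using \(W_0\Delta_0\le f(O)\) gives

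\[
Z(p)\big(f(O)-V(p)\big)-f(O)\le Z(p)\langle G(p),u_O-p\rangle .
\]

Divide by \(Z(p)\). By Lemmas A.1 and A.2, the coefficient of \(f(O)\) becomes

\[
1-\frac1{Z(p)}=\alpha_{n,k}+\frac{\beta Z(p)-1}{Z(p)}\ge\alpha_{n,k}+\kappa d\,H(p). \qquad∎
\]

**Lemma A.3.** *For \(p\in\mathcal K\), the estimate (4) satisfies*

\[
\mathbb E[\hat G]=G(p),\qquad \sqrt{p_a}\,|\hat G_a|\le\Gamma\sqrt{nk/\varepsilon},\qquad \mathbb E\sum_ap_a^{3/2}\hat G_a^2\le\Gamma sk\sqrt n .
\]

*Proof. Mean.* For any function \(h\), the mean of \(h(\sigma)/W_k(\sigma)\) under \(\nu_p\) is \(\mathbb E_p[h]/Z(p)\). So the first term of (4) has mean

\[
\frac1{Z(p)}\sum_{j<k}\mathbb E_p\big[c_jf(A_j)\mathbf 1\{a\in A_j\}\big].
\]

For the second term, fix \(J=j\) and one of the \(j\) positions. Deleting \(a\) is a bijection from the length-\(j\) sequences with \(a\) in that position to the length-\((j-1)\) sequences that avoid \(a\). The ratio \(Q(\tau^{-a})/Q(\tau)\) converts one probability into the other. Summing over positions cancels the factor \(1/j\), so the second term has mean

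\[
\frac1{Z(p)}\sum_{j=1}^k\mathbb E_p\big[c_{j-1}f(A_{j-1}+a)\mathbf 1\{a\notin A_{j-1}\}\big].
\]

The two means add up to (3).

*Range.* We have \(Q(\tau)=\prod_{l\le J}p_{\sigma_l}/(1-P_{l-1})\). Deleting \(a\) removes a factor that is at least \(p_a\) and increases none of the other factors. Hence \(Q(\tau^{-a})/Q(\tau)\le1/p_a\). Since \(Jp_a\le1\),

\[
|\hat G_a|\le\frac{2\bar c\,|Y|\,\mathbf 1\{a\in A_J\}}{W_k\,J\pi_J\,p_a}. \tag{6}
\]

Let \(z=\sum_{j\le k}j^{-1/2}\le2\sqrt k\). Then \(J\pi_J=\sqrt J/z\ge1/(2\sqrt k)\). Together with \(p_a\ge\varepsilon/n\), this gives \(\sqrt{p_a}|\hat G_a|\le4\bar c\sqrt{nk/\varepsilon}\).

*Second moment.* By Cauchy–Schwarz,

\[
\mathbb E_p\big[p_{\sigma_{i+1}}^{-1/2}\mid A_i\big]=\frac{\sum_{a\notin A_i}\sqrt{p_a}}{1-P_i}\le\sqrt{\frac n{1-P_i}}\le\sqrt{\frac{nk}{k-i}} .
\]

The last expression increases with \(i\), and its average over \(0\le i<k\) is at most \(2\sqrt n\). Hence \(\mathbb E_p\sum_{a\in A_j}p_a^{-1/2}\le2j\sqrt n\). Now apply (6), using \(W_k\ge1\) and \(Z(p)\ge1\):

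\[
\mathbb E\sum_ap_a^{3/2}\hat G_a^2\le4\bar c^{\,2}s\sum_{j=1}^k\frac{2j\sqrt n}{j^2\pi_j}=8\bar c^{\,2}s\sqrt n\,z^2\le\Gamma sk\sqrt n. \qquad∎
\]

**Lemma A.4.** *If \(\varepsilon N^2\ge1\), every run of \(\mathrm{Learn}(N)\) satisfies, for every \(q\in\mathcal K\),*

\[
\sum_{t=1}^N\omega_t\langle\hat G_t,q-p_t\rangle\le\theta\varepsilon N^2+2\theta d\sum_{t=1}^N\omega_tH(p_t)+\frac{8\sqrt n}{\theta(\varepsilon+d)}\sum_{t=1}^N\sum_ap_{t,a}^{3/2}\hat G_{t,a}^2 .
\]

*Proof.* We first bound the step sizes. We have \(2R_t\ge\theta(\varepsilon N^2+d\omega_t^2)\). For \(\omega_t\ge2\) this holds because \(2\omega_t(\omega_t-1)\ge\omega_t^2\), and for \(\omega_t=1\) because \(\varepsilon N^2\ge d\). The quantity \(\varepsilon N^2+d\omega_t^2\) is at least \(\varepsilon N^2\), at least \((\varepsilon+d)\omega_t^2\), and so at least their geometric mean. As \(\theta N=M\),

\[
\frac{\omega_t^2}{R_t}\le\frac2{\theta(\varepsilon+d)},\qquad\frac{\omega_t}{R_t}\le\frac2{M\sqrt{\varepsilon(\varepsilon+d)}} . \tag{7}
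\]

Lemma A.3 and the definition of \(M\) then give

\[
\frac{4\sqrt{np_{t,a}}\;\omega_t|\hat G_{t,a}|}{R_t}\le\frac{8\Gamma n\sqrt k}{M\varepsilon\sqrt{\varepsilon+d}}=\frac12\sqrt{\frac{\varepsilon+d}k}\le1. \tag{8}
\]

Extend the definitions of \(\omega_t\), \(R_t\) and \(p_t\) to \(t=N+1\), and let \(\Phi_t=\langle L_{t-1},p_t\rangle-R_tH(p_t)\). Then

\[
\Phi_1=0,\qquad \Phi_{N+1}\ge\langle L_N,q\rangle-\theta\varepsilon N^2,\qquad R_t-R_{t+1}=2\theta d\,\omega_{t+1}.
\]

The Bregman divergence of \(H\) is \(D_H(p',p)=\sum_a(\sqrt{p'_a}-\sqrt{p_a})^2/(2\sqrt{np_a})\). First-order optimality of \(p_t\) on \(\mathcal K\) implies

\[
\Phi_{t+1}\le\Phi_t+\omega_t\langle\hat G_t,p_t\rangle+2\theta d\,\omega_{t+1}H(p_{t+1})+\Big[\omega_t\langle\hat G_t,p_{t+1}-p_t\rangle-R_tD_H(p_{t+1},p_t)\Big].
\]

Consider coordinate \(a\) of the bracket. Write \(x=p_{t,a}\), \(\xi=\omega_t\hat G_{t,a}\) and \(y=\sqrt{p_{t+1,a}}-\sqrt x\). By (8), \(|\xi|\le R_t/(4\sqrt{nx})\). The coordinate therefore contributes

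\[
\xi(2\sqrt x\,y+y^2)-\frac{R_ty^2}{2\sqrt{nx}}\le2\xi\sqrt x\,y-\frac{R_ty^2}{4\sqrt{nx}}\le\frac{4\sqrt n\,x^{3/2}\xi^2}{R_t}.
\]

Sum over \(a\) and \(t\), and use \(\omega_{N+1}=0\) and the first bound in (7). ∎

**Proof of Lemma 4.4.** The assumption \(Nv\ge B/2\) means that \(\theta\le\kappa v/4\). It also gives \(N\ge M\ge1/\varepsilon\), so Lemma A.4 applies.

Lemma 4.3 gives \(\langle G(p),u_O-p\rangle\ge-v\) for every \(k\)-set \(O\). Averaging over \(O\) yields \(\langle G(p),u-p\rangle\ge-v\). Take \(q=(1-\varepsilon)u_{S^*}+\varepsilon u\), which lies in \(\mathcal K\). Applying Lemma 4.3 to \(S^*\) and using \(\varepsilon\le1/2\), we get

\[
\langle G(p),q-p\rangle\ge\alpha_{n,k}v-V(p)+\tfrac12\kappa dv\,H(p)-2\varepsilon v. \tag{9}
\]

Take expectations in Lemma A.4. By Lemma A.3, we may replace \(\hat G_t\) by \(G(p_t)\) on the left. The last term has expectation at most

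\[
\frac{8\Gamma snkN}{\theta(\varepsilon+d)}=\frac{\varepsilon sN^2}2 .
\]

Since \(2\theta d\le\kappa dv/2\), the terms involving \(H(p_t)\) in Lemma A.4 are no larger than those in (9). Divide by \(\sum_t\omega_t\ge N^2/2\), and note that \(f(\nu)\) is the \(\omega\)-weighted average of the values \(V(p_t)\). This gives

\[
\alpha_{n,k}v-\mathbb E[f(\nu)]\le2\varepsilon v+2\theta\varepsilon+\varepsilon s\le4\varepsilon s. \qquad∎
\]

### A.2 THEOREM 4.1 PROOF

Because \(f\ge0\), each round contributes at most \(v\) to the expected regret. We will also use \(B\ge1/\varepsilon\).

**Case 1: \(v\le32\varepsilon s\)**

The expected regret is at most \(Tv\le32\varepsilon sT\).

**Case 2: \(v>32\varepsilon s\)**

For the analysis, let the algorithm continue beyond time \(T\). Let \(N_i=\lceil(5/4)^i\rceil\le2(5/4)^i\). For any \(x>0\), the numbers \(N_i\) below \(x\) sum to at most \(10x\). Given the distribution \(\nu\) learned in phase \(i\), the sum tested in that phase has mean \(N_if(\nu)\le N_iv\) and variance at most \(N_is\).

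*Stopping early.* Let \(\mathcal E\) be the event that the loop ends with \(Nv\ge B/2\). By Chebyshev's inequality, a phase with \(N_iv<B/2\) ends the loop with probability at most \(4N_is/B^2\). The total probability of ending in such a phase is at most

\[
\frac{4s}{B^2}\cdot\frac{10B}{2v}\le\frac{20\varepsilon s}v. \tag{10}
\]

*Stopping late.* Consider a phase with \(N_iv\ge8B\). Lemma 4.4 and \(\alpha_{n,k}\ge1-1/e>5/8\) give \(\mathbb E[f(\nu)]\ge v/2\). Since \(f(\nu)\le v\), we have \(f(\nu)\ge v/4\) with probability at least \(1/3\).

For such a \(\nu\), the test fails only if the sum falls at least \(N_iv/8\) below its mean. By Chebyshev's inequality, this has probability at most

\[
\frac{64s}{N_iv^2}\le\frac{8\varepsilon s}v\le\frac14 .
\]

So each such phase, once reached, ends the loop with probability at least \(1/4\). In particular, the loop ends almost surely, and (10) bounds \(\mathbb P(\bar{\mathcal E})\).

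Let \(i_0\) be the first index with \(N_{i_0}v\ge8B\). Then \((5/4)^{i_0}\le10B/v\). Let \(T_0\) be the number of rounds before commitment, including the final call to Learn. Phase \(i\), together with that call if it follows, takes at most \(3N_i\) rounds. Hence

\[
\mathbb E[T_0]\le3\Big(\frac{80B}v+\frac{20B}v\sum_{j\ge0}\Big(\frac{15}{16}\Big)^j\Big)=\frac{1200B}v. \tag{11}
\]

*Commitment.* Let \(\nu\) now denote the final distribution. The expected regret is at most

\[
v\,\mathbb E[T_0]+\mathbb E\big[(T-T_0)^+\,(\alpha_{n,k}v-f(\nu))\big].
\]

Both \(T_0\) and \(\mathcal E\) are determined when the loop ends, and the final call uses fresh samples. Condition on the history at the end of the loop. The second term is then at most \(4\varepsilon sT\) on \(\mathcal E\), by Lemma 4.4, and at most \(Tv\) otherwise. By (10) and (11), the expected regret is at most \(1200B+24\varepsilon sT\).

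**Putting it all together**

In both cases, \(\mathbb E[\mathcal R_{\alpha_{n,k},T}]\le1200B+32\varepsilon sT\). Since \(B\) is an absolute constant times \(nk/(\varepsilon(\varepsilon+d))\), the theorem follows. ∎

### A.3 COROLLARY 4.2 PROOF

Let \(b(\varepsilon)=nk/(\varepsilon(\varepsilon+d))\), which is decreasing. The definition of \(\varepsilon_T\) gives \(\varepsilon_T^3T\le nk\) and \(\varepsilon_T^2dT\le nk\). Adding these shows that \(\varepsilon_TT\le2b(\varepsilon_T)\).

(a) If \(\varepsilon_T<1/2\), one of the two inequalities is an equality. Then \(b(\varepsilon_T)\le\varepsilon_TT\), and Theorem 4.1 bounds the regret by \(2C\varepsilon_TT\). If \(\varepsilon_T=1/2\), the regret is at most \(T=2\varepsilon_TT\).

(b) If \(\delta/C\le\varepsilon_T\), part (a) applies, and \(\varepsilon_TT\le2b(\delta/C)\).

Otherwise \(\varepsilon=\delta/C>\varepsilon_T\), and so \(\varepsilon_T<1/2\). Since \(s=v\),

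\[
\mathbb E[\mathcal R_{\alpha,T}]\le Cb(\varepsilon)+C\varepsilon vT-\delta vT=Cb(\delta/C)\le Cb(\varepsilon_T)\le C\varepsilon_TT .
\]

In both cases \(b(\delta/C)\le C^2b(\delta)\), which gives the stated bounds. For \(\alpha=1-1/e\), Appendix B.1 gives \(\delta=\Omega(1/k+k/n)\). ∎

## B BASIC FACTS

### B.1

We show that, for \(2\le k\le2n/3\),

\[
\beta\le(1-d)^{1/d}e^{-1/(6k)}\le\exp\Big(-1-\frac d2-\frac1{6k}\Big).
\]

Let \(r=n/k\), so that \(\beta=\prod_{j=n-k+1}^n(1-r/j)\). Each factor is positive because \(g_i>0\). The power series of the logarithm gives

\[
\log(1-r/j)-r\log(1-1/j)=-\sum_{m\ge2}\frac{r^m-r}{mj^m}\le-\frac{r^2-r}{2n^2}=-\frac{1-d}{2k^2}.
\]

Sum over the \(k\) values of \(j\), and use \(\prod_j(1-1/j)=1-d\ge1/3\). This proves the first inequality. The second follows from \(\log(1-d)\le-d-d^2/2\).

### B.2

For a monotone submodular \(f\) and any sets \(O\) and \(A\) [Nemhauser et al., 1978],

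\[
f(O)-f(A)\le f(O\cup A)-f(A)\le\sum_{a\in O}\big(f(A+a)-f(A)\big).
\]

Along a uniformly random ordering of \(\Omega\), the expected marginal gains are nonincreasing, by submodularity and symmetry. A uniformly random \(k\)-set therefore has expected value at least \((k/n)f(\Omega)\ge dv\).

## C LOWER BOUNDS

### C.1 THEOREM 4.5 PROOF

Let \(r=n/k\ge2\). For \(\xi>0\) and \(\zeta\ge0\), define

\[
h(\xi,\zeta)=\begin{cases}\xi\,\zeta^{r-1},&\xi\le\zeta,\\[2pt] \big(d\xi+(1-d)\zeta\big)^r,&\xi\ge\zeta.\end{cases}
\]

On the line \(\xi=\zeta\), both pieces have value \(\zeta^r\) and gradient \((\zeta^{r-1},(r-1)\zeta^{r-1})\). So \(h\) is continuously differentiable. Since \(r\ge2\), both partial derivatives are nonnegative and nondecreasing in each variable on each piece. By continuity, the same holds on the whole domain.

For a \(k\)-set \(O\) and any set \(S\), let \(y=|S\cap O|/k\) and \(x=|S\setminus O|/(n-k)\). Define

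\[
f_O(S)=\tfrac13\Big((1+d\eta)^r-h(1+\eta-y,\ 1-x)\Big).
\]

Each marginal gain is an integral of a partial derivative of \(h/3\), and both arguments of \(h\) are nonincreasing as \(S\) grows. Hence \(f_O\) is monotone and submodular. Moreover,

\[
f_O(\emptyset)=0,\qquad f_O\le e^\eta/3<1,\qquad f_O(O)=\tfrac13\big((1+d\eta)^r-\eta\big)\ge\tfrac13 .
\]

By symmetry, the optimal value \(v\ge1/3\) is the same for all \(O\).

Call a feasible set *typical* if \(y\le x+\eta\). Its value is then

\[
f_0(S):=\tfrac13\Big((1+d\eta)^r-\big(1-|S|/n+d\eta\big)^r\Big)\le\tfrac13\big(e^\eta-(1-d)^r\big)\le\big(1-(1-d)^r+2\eta\big)v ,
\]

and \(f_0\) does not depend on \(O\).

Choose \(O\) uniformly at random. For a fixed \(S\), the variable \(y\) is the average of \(k\) indicators sampled without replacement, with mean \(|S|/n\). If \(S\) is not typical, then \(y-|S|/n=(1-d)(y-x)>\eta/2\). Hoeffding [1963] bounds the probability that such an average exceeds its mean by \(\lambda\) by \(e^{-2k\lambda^2}\). So \(S\) fails to be typical with probability at most \(e^{-\eta^2k/2}\).

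Run the algorithm on \(f_0\). Its plays are independent of \(O\), so with probability at least \(1-Te^{-\eta^2k/2}\ge1-\eta\) they are all typical. In that event, the run on \(f_O\) with the same internal randomness is identical. Otherwise, the total reward on \(f_O\) is at most \(Tv\). The claimed bound therefore holds on average over \(O\), and hence for some \(O\). The last statement of the theorem follows from Appendix B.1, or from \(\alpha_{n,1}=1\) when \(k=1\). ∎

### C.2 THEOREM 4.6 PROOF

We adapt the standard block construction for combinatorial bandits [Audibert et al., 2014]. Fix \(k\) disjoint blocks, each with \(m=\lfloor n/k\rfloor\ge\max\{2,n/(2k)\}\) arms. Let \(O\) contain one independent uniform arm from each block. For \(\Delta\in(0,1/4]\), use the monotone submodular mean reward

\[
f_O(S)=\Delta\Big(\frac{\mathbf 1\{S\ne\emptyset\}}{10}+\frac{|S\cap O|}k\Big).
\]

Removing an arm \(a\) from \(O\) affects only the sets containing \(a\), whose means change by \(\Delta/k\). The KL divergence is at most the \(\chi^2\) divergence. For such a set it is therefore at most \(\gamma\), where

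\[
\gamma=\frac{2\Delta^2}{k^2}\ \text{ for rewards in }\{-1,1\},\qquad\gamma=\frac{20\Delta}{k^2}\ \text{ for rewards in }\{0,1\}.
\]

Fix a block and the hidden arms of all other blocks. Let \(\mathbb E_a\) refer to the instance in which this block hides \(a\), and \(\mathbb E_0\) to the instance in which it hides no arm. Let \(X_a\) count the rounds in which \(a\) is played, and let \(X\) be the sum of these counts over the block.

Stop the experiment just before the first play that would take the running value of \(X\) above \(100T\). Denote the stopped counts by \(X'_a\) and \(X'\). The counts differ from the original ones only if \(X>100T\), so

\[
X_a\le X'_a+X/100. \tag{12}
\]

Let \(\rho\) be the average over \(a\) of the total variation distance between the stopped experiments under \(0\) and under \(a\). The chain rule bounds their KL divergence by \(\gamma\,\mathbb E_0[X'_a]\). Pinsker's and Jensen's inequalities give

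\[
\rho\le\sqrt{50\gamma T/m}\le10\sqrt{\gamma kT/n}.
\]

Since \(X'_a\le T\) and \(X'\le100T\),

\[
\frac1m\sum_a\mathbb E_a[X'_a]\le\frac{\mathbb E_0[X']}m+T\rho,\qquad \mathbb E_0[X']\le\frac1m\sum_a\mathbb E_a[X]+100T\rho .
\]

Combining these with (12) and \(m\ge2\) gives

\[
\frac1m\sum_a\mathbb E_a[X_a]\le\frac{0.51}m\sum_a\mathbb E_a[X]+51T\rho .
\]

Choose the largest \(\Delta\le1/4\) for which \(\gamma kT/n\le10^{-10}\), so that \(\rho\le10^{-4}\). Average over the other hidden arms and sum over blocks. The block counts total at most \(kT\), so \(\mathbb E\sum_t|S_t\cap O|\le0.52\,kT\).

The optimal value is \(1.1\Delta\). The expected \((1-1/e)\)-regret, averaged over \(O\), is therefore at least

\[
\Delta T\big(1.1(1-1/e)-0.62\big)\ge0.07\,\Delta T .
\]

Our choice of \(\Delta\) is \(\Theta(\min\{1,\sqrt{nk/T}\})\) for rewards in \(\{-1,1\}\), and \(\Theta(\min\{1,nk/T\})\) for rewards in \(\{0,1\}\). This gives the two bounds. ∎
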